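\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\GII}{G_{\mathrm{II}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf One Look Is Enough: The Planar Reconnaissance Game\\ with Arbitrary Closed Regions and One Faster Defender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reconnaissance game, an Intruder tries to come close to a target region and then reach a retreat region before a Defender captures it. We solve this game in the obstacle-free plane for all closed target and retreat regions. Both agents have simple motion, the Defender is at least as fast as the Intruder, and the capture radius is arbitrary. Ties go to the Defender, and both agents may cross both regions. The Intruder can visit the target and retreat if and only if it can do so by running to a fork, looking at the Defender once, and taking one of two routes fixed in advance. This gives an explicit winning condition, a finite-dimensional formula for the Value, and strategies for both agents. For $k$ targets visited in a prescribed order, $k$ looks suffice. Examples show that the look is sometimes needed before the target is reached, and that in three dimensions no fixed number of looks is enough.
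\end{abstract}

\section{Introduction}

A reconnaissance mission has two goals, to approach a target and to get away. The corresponding differential game has been solved for special regions by splitting it into an approach phase and a retreat phase and finding one best route. If there are several safe zones, or if the defended territory is bounded, the retreat region is not convex. The Intruder may then profit from threatening several routes at once, and the Defender must hedge among them. It is not clear a priori how many threats the Intruder should keep alive, or how often it should revise its course. This paper shows that in the plane two threats and one decision are always enough.

\textit{Literature review}: Target guarding goes back to Isaacs \cite{isaacs}. With a single goal, a faster Defender and point capture, the Apollonius circle decides the game for every shape of the goal; Dorothy et al.\ \cite{dorothy} give a continuous feedback strategy. Less is known for two successive goals. According to \cite{lb}, Plante studied an open-loop solution for a point target in 1972. Lee and Bakolas \cite{lb}, whose paper is our starting point, found the Value in closed form when the two regions are disjoint half-planes. The related capture-the-flag game has been treated analytically in \cite{garcia} and numerically in \cite{huang}. For general regions one can compute open-loop plans, which are conservative \cite{zhou}, or solve one Hamilton--Jacobi--Isaacs equation per stage \cite{hirsch}.

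Our method uses an iteration on convex sets that is known in two other settings. In differential games it is an instance of the programmed iteration method \cite{chentsov}, which in general gives the solution only in the limit. In the theory of Lipschitz selections it is the balanced refinement of Shvartsman \cite{shv}. Under a four-point selection hypothesis, he proves that two refinements of a map with planar convex values produce a Lipschitz map. For Euclidean domains and values, the refinements use the constants $1$ and $3$, and the result has constant $25$. In a game each of these constants is the Defender's speed, so no loss can be tolerated. We prove a lossless two-step theorem under a different hypothesis, which the retreat phase supplies.

\textit{Statement of contributions}: We consider one Intruder and one Defender that is at least as fast, with simple motion, no obstacles, and the rules of Section~\ref{sec:form}. For arbitrary closed regions in the plane, Theorem~\ref{thm:main} gives the winning regions and the Value through a single inequality between two lenses (intersections of two disks). It also gives an optimal strategy for the Defender and $\varepsilon$-optimal plans for the Intruder that use one observation. Theorem~\ref{thm:multi} extends the solution of the game of kind to ordered sequences of targets. Section~\ref{sec:fork} shows that the decomposition into a straight approach and a retreat can predict the wrong winner. Theorem~\ref{thm:space} shows that in $\bR^3$ the number of observations needed is unbounded, even for finite regions.

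\textit{Outline}: Section~\ref{sec:form} defines the game. Sections~\ref{sec:II} and~\ref{sec:I} solve the retreat and approach phases. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:form}

The positions $x(t)$ of the Intruder and $y(t)$ of the Defender are absolutely continuous paths in $\bR^n$ with
\[
|\dot x|\le 1,\qquad |\dot y|\le\alpha,\qquad x(0)=x_0,\qquad y(0)=y_0,
\]
where $\alpha\ge1$. Our main case is $n=2$. \emph{Capture} occurs when $|x-y|\le r$, where $r\ge0$. The \emph{target region} $\cT$ and the \emph{retreat region} $\cR$ are nonempty closed sets.

In the game of kind, the Intruder wins if there are times $t_s\le t_f$ such that $x(t_s)\in\cT$, $x(t_f)\in\cR$, and no capture occurs on $[0,t_f]$. Otherwise the Defender wins. In the game of degree, the Intruder minimizes and the Defender maximizes
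\[
J=\inf\{\dist(x(t),\cT):\ 0\le t\le t_f,\ x(t_f)\in\cR,\ \text{no capture on }[0,t_f]\},
\]
where $\inf\emptyset=+\infty$.

A \emph{strategy} of the Defender maps Intruder paths to Defender paths nonanticipatively: paths that agree on $[0,t]$ receive responses that agree on $[0,t]$. For the Intruder, a \emph{plan with no look} is a fixed path. A \emph{plan with $m$ looks} follows a fixed path for a fixed time, observes $y$, and continues with a plan with $m-1$ looks that depends on the observation. A plan and a strategy determine a unique play. We say that an agent can win if it has a plan or strategy that wins against \emph{every} path of the opponent. In particular, a winning strategy of the Defender also beats an Intruder that observes continuously.

\begin{remark}
In \cite{lb}, ties go to the Intruder and play stops when the Intruder first enters $\cR$. We give ties to the Defender, which makes its winning sets closed, and we let the Intruder cross $\cR$ without immunity. Remark~\ref{rem:stop} treats the stopping rule when the complement of $\cR$ is convex.
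\end{remark}

We write $B(c,\rho)$ for a closed ball and $\bB=B(0,1)$. For two sets, $\dist(A,A')=\inf\{|w-w'|:w\in A,\ w'\in A'\}$, which is $+\infty$ if either set is empty. A vector $\nu$ is an \emph{inner normal} of a convex set $C$ at $w\in C$ if $\nu\cdot(w'-w)\ge0$ for all $w'\in C$. We use three classical theorems.
\begin{itemize}
\item (Helly) A family of closed convex sets in $\bR^2$, one of them compact, has a common point if every three or fewer of them do.
\item (Kirszbraun \cite{kirsz}) An $\alpha$-Lipschitz map from a subset of $\bR^n$ to $\bR^n$ has an $\alpha$-Lipschitz extension to $\bR^n$.
\item (Moreau \cite{moreau}) Let $C(t)$ be nonempty, closed, convex and $\alpha$-Lipschitz in $t$ for the Hausdorff distance, and let $y_0\in C(0)$. There is a unique absolutely continuous path $y(t)\in C(t)$ from $y_0$ whose velocity is, for almost every $t$, an inner normal of $C(t)$ at $y(t)$. It satisfies $|\dot y|\le\alpha$.
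\end{itemize}

\section{Phase II: Retreat Phase}\label{sec:II}

As in \cite{lb}, we work backward from the phase in which the Intruder only has to reach $\cR$. For each position of the Intruder, we describe the set of positions that are good for the Defender. A \emph{guard map} $G$ assigns to each $x\in\bR^n$ a nonempty compact convex set $G(x)\subset\bR^n$ such that
\[
G(x)\subset G(x')+\alpha|x-x'|\bB\qquad\text{for all }x,x'.
\]

\begin{lemma}\label{lem:moves}
(a) If $G$ is a guard map and $y_0\in G(x_0)$, the Defender has a strategy that keeps $y(t)\in G(x(t))$ for all $t$.

(b) Let $C\supset B(b,r)$ and $y_0\notin C+\alpha|x_0-b|\bB$. If the Intruder runs straight to $b$ at unit speed, it is not captured, and on its arrival the Defender is outside $C$.
\end{lemma}

\begin{proof}
For (a), apply Moreau's theorem to $G(x(t))$. Uniqueness makes the response nonanticipative. For (b), capture at a time $t\le|x_0-b|$ would give $|y_0-b|\le\alpha t+r+|x_0-b|-t\le r+\alpha|x_0-b|$, contrary to the hypothesis. The last assertion follows from the speed bound.
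\end{proof}

We refer to the strategy in (a) as \emph{following $G$}. The Defender stands still until the boundary of $G(x(t))$ pushes it.

\begin{theorem}\label{thm:II}
The map
\[
\GII(z)=\bigcap_{p\in\cR}B\bigl(p,\alpha|z-p|+r\bigr)
\]
is a guard map, and $B(z,r)\subset\GII(z)$. From positions $(z,y)$, the Defender can win Phase II if $y\in\GII(z)$. Otherwise the Intruder wins it by a straight run.
\end{theorem}

\begin{proof}
The set $\GII(z)$ is compact and convex, and it contains $B(z,r)$ because $\alpha\ge1$. Let $y\in\GII(z)$, and let $\pi(p)$ be the point of $B(p,r)$ nearest to $y$. The map $\pi$ is $1$-Lipschitz, and $|\pi(p)-y|\le\alpha|p-z|$ for $p\in\cR$. By Kirszbraun's theorem there is an $\alpha$-Lipschitz map $F$ with $F(z)=y$ and $F=\pi$ on $\cR$. For every $z'$ we have $F(z')\in\GII(z')$ and $|F(z')-y|\le\alpha|z'-z|$. Thus $\GII$ is a guard map.

A Defender that follows $\GII$ is within distance $r$ of the Intruder whenever the latter is in $\cR$. If $y\notin\GII(z)$, apply Lemma~\ref{lem:moves}(b) with $C=B(p,r)$ for a suitable $p\in\cR$.
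\end{proof}

\begin{remark}
For $r=0$ and $\alpha>1$, the winning condition is the known Apollonius criterion \cite{isaacs,dorothy}. The guard property is what will matter in Phase I.
\end{remark}

\section{Phase I: Approach Phase}\label{sec:I}

Let $G$ be any guard map and $Z$ any nonempty set. The Defender's task is to be in $G(x)$ when the Intruder reaches $Z$. The main case is $G=\GII$ and $Z=\cT$. Put $G^0=G$ and
\begin{equation}\label{eq:iter}
G^1(x)=\bigcap_{z\in Z}\bigl(G(z)+\alpha|x-z|\bB\bigr),\qquad
G^{m+1}(x)=\bigcap_{b\in\bR^n}\bigl(G^m(b)+\alpha|x-b|\bB\bigr)\quad(m\ge1).
\end{equation}
These sets are compact and convex. For $m\ge1$ we have $G\subset G^{m+1}\subset G^m$, with equality on $Z$. The set $G^1(x)$ protects against straight runs to $Z$, and each further step protects against one more change of course. We will prove that in the plane $G^2$ is a guard map, so that the iteration stops there.

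Sections~\ref{sec:nec} and~\ref{sec:comp} use only the definition of a guard map. In them we divide all Defender positions by $\alpha$, and thus take $\alpha=1$.

\subsection{Necessary Conditions for Optimality}\label{sec:nec}

Call the data \emph{regular} if $Z$ is finite and there is a guard map $S$, all of whose values have interior points, with $S(z)\subset G(z)$ for $z\in Z$. The first lemma holds in every dimension.

\begin{lemma}\label{lem:normal}
Let the data be regular, $m\ge0$, and $y\in G^{m+1}(x)$. The inner normals of $G^{m+1}(x)$ at $y$ are the nonnegative combinations of the unit vectors $f$ with the following property: for some $b$ (with $b\in Z$ if $m=0$), the point $y+|b-x|f$ lies in $G^m(b)$, and $f$ is an inner normal of $G^m(b)$ there.
\end{lemma}

\begin{proof}
By induction, $S\subset G^j$ for all $j\ge1$. We first check that these maps $G^j$ are continuous. On a neighborhood of any given point, the values of $S$ contain a fixed ball $B(c,\delta)$. Take $x',x''$ in this neighborhood, $\varepsilon=|x'-x''|$, and $w\in G^j(x')$. Each convex set in the intersection defining $G^j(x'')$ contains $B(c,\delta)$ and comes within $\varepsilon$ of $w$. It therefore contains $(\delta w+\varepsilon c)/(\delta+\varepsilon)$. Hence $\dist(w,G^j(x''))=O(\varepsilon)$.

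Next, let $\Pi$ be the projection onto the convex hull of $Z\cup\{x\}$. It is $1$-Lipschitz, so $G^j(\Pi b)\subset G^j(b)$ by induction on $j\ge1$. In \eqref{eq:iter} we may thus restrict $b$ to this hull.

It follows that $G^{m+1}(x)$ is the set of points $y'$ satisfying the linear inequalities
\[
f\cdot y'\ \ge\ \min_{w\in G^m(b)}f\cdot w-|b-x|,\qquad |f|=1,
\]
where $(b,f)$ ranges over a compact set and the right side is continuous. An interior point of $S(x)$ satisfies all of them strictly. By the Karush--Kuhn--Tucker theorem for such systems, the inner normals at $y$ are generated by the vectors $f$ of the inequalities that are tight at $y$. Since $\dist(y,G^m(b))\le|b-x|$, tightness is equivalent to the stated property.
\end{proof}

In Lemmas~\ref{lem:fork} and~\ref{lem:angle} we assume that $n=2$, the data are regular, $x\notin Z$, and $y\in G^2(x)$. Translating the planes of the two agents separately, we take $x=0$ and $y=0$.

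Call $(b,f)$ \emph{critical} if $b\ne0$, $|f|=1$, the point $q=|b|f$ lies in $G^1(b)$, and $f$ is an inner normal of $G^1(b)$ at $q$. Put $e=b/|b|$. Informally, if the Intruder runs to $b$ with heading $e$, the Defender is forced to run to $q$ with heading $f$. By Lemma~\ref{lem:normal}, the critical headings $f$ generate the inner normals of $G^2(0)$ at $0$. Indeed, a generator with $b=0$ is an inner normal of $G^1(0)$, and the case $m=0$ of that lemma splits it into critical headings with $b\in Z$.

\begin{lemma}\label{lem:fork}
Let $(b,f)$ be critical, and choose a sense of rotation. There are $z\in Z$, $t\ge0$, and a vector $\hat f$, obtained by rotating $f$ in that sense through an angle $\theta\in[0,\pi)$, such that:
\begin{enumerate}
\item[(i)] $w=q+t\hat f$ lies in $G(z)$, and $\hat f$ is an inner normal both of $G(z)$ at $w$ and of $G^1(b)$ at $q$;
\item[(ii)] $|w|=|z|$ and $\angle(w,f)=\angle(z,e)$.
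\end{enumerate}
\end{lemma}

\begin{proof}
If $b\in Z$, take $z=b$ and $t=\theta=0$. Otherwise, Lemma~\ref{lem:normal} and Carath\'eodory's theorem give $f=\sum_j\mu_jf_j$ with $\mu_j>0$ and one or two linearly independent unit vectors $f_j$. Each $f_j$ is an inner normal of $G^1(b)$ at $q$, and of some $G(z_j)$ at $w_j=q+t_jf_j$, where $z_j\in Z$ and $t_j=|z_j-b|>0$.

For every $b'$ there is $q'\in G^1(b')$ with $|q'|\le|b'|$, because $0\in G^2(0)$. It satisfies $f_j\cdot q'\ge f_j\cdot w_j-|z_j-b'|$. Summing with the weights $\mu_j$ gives
\[
|b'|+\sum_j\mu_j|z_j-b'|\ \ge\ \sum_j\mu_j\,f_j\cdot w_j ,
\]
with equality at $b'=b$. The gradient of the left side vanishes there, so $e=\sum_j\mu_je_j$, where $e_j=(z_j-b)/t_j$.

Since $|e|=|f|$ and there are at most two terms, the families $(e_j)$ and $(f_j)$ have the same Gram matrix. Some orthogonal map therefore sends each $e_j$ to $f_j$. It sends $e$ to $f$, $b$ to $q$, and $z_j$ to $w_j$, which proves (ii) for each $j$. With one term, $f_1=f$. With two terms, $f_1$ and $f_2$ lie on opposite sides of $f$, and we choose the one on the required side.
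\end{proof}

\subsection{Comparison of Critical Headings}\label{sec:comp}

The next lemma relates a fork to the three sides of a triangle.

\begin{lemma}\label{lem:tripod}
Let $z_0,z_1,z_2$ be points and $A_0,A_1,A_2$ nonempty compact convex sets. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $w_i\in A_i$ with $|w_i-w_j|\le|z_i-z_j|$ for all $i,j$.
\item[(ii)] For every $b$, the three sets $A_i+|b-z_i|\bB$ have a common point.
\item[(iii)] The same holds for every $b$ in the triangle $z_0z_1z_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Kirszbraun's theorem shows that (i) implies (ii), and (ii) contains (iii). Assume (iii). The expression $\sum_{i<j}\omega_{ij}(|w_i-w_j|^2-|z_i-z_j|^2)$ is convex in $w\in A_0\times A_1\times A_2$ and linear in the weights $\omega$. By the minimax theorem and continuity, it suffices to make it nonpositive for each choice of positive weights.

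Positive weights are proportional to the products $m_im_j$ for some positive $m_i$ with sum $1$. Let $b=\sum m_iz_i$, let $q$ be a common point as in (iii), and choose $w_i\in A_i$ with $|w_i-q|\le|z_i-b|$. Then
\[
\sum_{i<j}m_im_j|w_i-w_j|^2\le\sum_i m_i|w_i-q|^2\le\sum_i m_i|z_i-b|^2=\sum_{i<j}m_im_j|z_i-z_j|^2 .\qedhere
\]
\end{proof}

The following lemma is the main step. It says that the headings forced on the Defender are never farther apart than the Intruder headings that force them.

\begin{lemma}\label{lem:angle}
Any two critical pairs $(b,f)$ and $(b',f')$ satisfy $\angle(f,f')\le\angle(e,e')$.
\end{lemma}

\begin{proof}
Suppose that $\gamma=\angle(f,f')$ exceeds $\beta=\angle(e,e')$. We have $\gamma<\pi$, because $G^2(0)$ has interior points. Write $u(\psi)=(\cos\psi,\sin\psi)$ and choose coordinates with $f'=u(0)$ and $f=u(\gamma)$. Apply Lemma~\ref{lem:fork} counterclockwise to $(b,f)$ and clockwise to $(b',f')$. This gives $z,z'\in Z$ and
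\[
w=q+t\,u(\gamma+\theta)=|z|\,u(\gamma+\varphi),\qquad
w'=q'+t'u(-\theta')=|z'|\,u(-\varphi'),
\]
where $\varphi=\angle(z,e)\in[0,\theta]$ and $\varphi'=\angle(z',e')\in[0,\theta']$. Put $K=G^1(b)\supset G(b)$ and $K'=G^1(b')\supset G(b')$. Every vector with argument in $[\gamma,\gamma+\theta]$ is an inner normal of $K$ at $q$. Every vector with argument in $[-\theta',0]$ is an inner normal of $K'$ at $q'$.

\emph{Step 1.} We claim that
\begin{align}
\gamma+\theta'<\pi&\ \Longrightarrow\ \arg(q-w')\in(\gamma+\theta,\pi),\label{eq:A}\\
\gamma+\theta<\pi&\ \Longrightarrow\ \arg(w-q')\in(\gamma,\pi-\theta').\label{eq:B}
\end{align}
Let $\gamma+\theta'<\pi$. The vector $q-w'$ is a positive combination of $u(\gamma)$ and $u(\pi-\varphi')$, so its argument lies in $(\gamma,\pi)$. If this argument were at most $\gamma+\theta$, then $q$ would be the point of $K$ nearest to $w'$. The guard property gives $w'\in G(z')\subset K+|b-z'|\bB$, so we would have $|q-w'|\le|b-z'|$. But $|q|=|b|$, $|w'|=|z'|$, and
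\[
\angle(q,w')=\gamma+\varphi'>\beta+\varphi'\ge\angle(b,z'),
\]
which contradicts the law of cosines. This proves \eqref{eq:A}. The proof of \eqref{eq:B} is its mirror image.

\emph{Step 2.} We claim that $\gamma+\theta<\pi-\theta'$. Let $\psi=\arg(q-q')\in(\gamma,\pi)$. If $\pi-\theta'\le\psi\le\gamma+\theta$, then $q-q'$ is an inner normal of $K$ at $q$, and $q'-q$ is one of $K'$ at $q'$. Hence $\dist(K,K')=|q-q'|>|b-b'|$, contrary to the guard property of $G$. Two cases remain.

If $\psi<\pi-\theta'$, then \eqref{eq:A} applies, and $q-w'=(q-q')+t'u(\pi-\theta')$ has argument at most $\pi-\theta'$. If $\psi>\gamma+\theta$, then \eqref{eq:B} applies, and $w-q'=(q-q')+t\,u(\gamma+\theta)$ has argument at least $\gamma+\theta$. The claim follows in both cases.

\emph{Step 3.} Now both \eqref{eq:A} and \eqref{eq:B} apply. The vector
\[
\nu=w-w'=(q-w')+t\,u(\gamma+\theta)=(w-q')+t'u(\pi-\theta')
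\]
therefore has argument in $[\gamma+\theta,\pi-\theta']$. Put $C=G(z)\cap B(0,|z|)$ and $C'=G(z')\cap B(0,|z'|)$. Both $u(\gamma+\theta)$ and $-w$ are inner normals of $C$ at $w$. If $\theta=0$, this forces $C=\{w\}$, since the disk is strictly convex. If $\theta>0$, then $\varphi<\theta$, and these two normals generate all arguments in $[\gamma+\theta,\gamma+\varphi+\pi]$. In both cases $\nu$ is an inner normal of $C$ at $w$. In the same way, $-\nu$ is an inner normal of $C'$ at $w'$. Thus $\dist(C,C')=|w-w'|$.

By Step 2, $\angle(w,w')=\gamma+\varphi+\varphi'>\beta+\varphi+\varphi'\ge\angle(z,z')$. Hence $\dist(C,C')>|z-z'|$. On the other hand, $0\in G^2(0)$ implies condition (ii) of Lemma~\ref{lem:tripod} for the points $0,z,z'$ and the sets $\{0\},G(z),G(z')$. Condition (i) then gives $\dist(C,C')\le|z-z'|$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:two}
For every guard map $G$ on $\bR^2$ and every nonempty $Z\subset\bR^2$, the map $G^2$ is a guard map.
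\end{theorem}

\begin{proof}
Suppose first that the data are regular. Fix a unit vector $\xi$ and let $H(x)=\min\{\xi\cdot y:y\in G^2(x)\}$. It suffices to show that $H$ is $1$-Lipschitz. As $H$ is continuous, this follows once we prove, for all $x$ and all unit vectors $v$, that
\begin{equation}\label{eq:dini}
H(x+sv)\ge H(x)-s-o(s)\qquad(s\downarrow0).
\end{equation}
If $x\in Z$, then $G^2(x+sv)\subset G^1(x)+s\bB=G^2(x)+s\bB$, and \eqref{eq:dini} holds.

If $x\notin Z$, translate $x$ and a minimizing $y$ to the origin. Then $\xi=\sum_i\lambda_if_i$ for critical pairs $(b_i,f_i)$ and $\lambda_i\ge0$. Every $y'\in G^2(sv)$ lies in $G^1(b_i)+|b_i-sv|\bB$, so
\[
f_i\cdot y'\ge|b_i|-|b_i-sv|=s\,e_i\cdot v-O(s^2).
\]
Thus $H(sv)\ge-s\,|\sum_i\lambda_ie_i|-O(s^2)$. Lemma~\ref{lem:angle} gives $e_i\cdot e_j\le f_i\cdot f_j$. Expanding squares, as in the usual proof of Kirszbraun's theorem, we get $|\sum_i\lambda_ie_i|\le|\sum_i\lambda_if_i|=1$. This proves \eqref{eq:dini}.

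In general, apply the regular case to $G+\delta\bB$ and to finite subsets of $Z$. As $\delta$ decreases to $0$ and the subsets increase, the resulting guard maps form a decreasing directed family. Adding a closed ball commutes with directed intersections of compact sets. Hence the intersection of the family is $G^2$, and it is a guard map.
\end{proof}

\subsection{Winning Regions, Value and Strategies}

We return to the original units and keep $n=2$. Suppose that a guard map is given as $G(z)=\bigcap_{a\in A}C_a(z)$, with each $C_a(z)$ compact and convex. Define
\[
\Lambda(z,a)=B(y_0,\alpha|z-x_0|)\cap C_a(z).
\]
The next lemma shows that it is enough to test two points of $Z$ at a time, with one constraint at each.

\begin{lemma}\label{lem:helly}
If $\dist(\Lambda(z_1,a_1),\Lambda(z_2,a_2))\le\alpha|z_1-z_2|$ for all $(z_1,a_1),(z_2,a_2)\in Z\times A$, then $y_0\in G^2(x_0)$.
\end{lemma}

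\begin{proof}
Fix $z_1,z_2\in Z$. Put $d=\alpha|z_1-z_2|$, $B_j=B(y_0,\alpha|z_j-x_0|)$, and $Q_j=B_j\cap G(z_j)$. The hypothesis for two equal points shows that $B_j$ meets the intersection of any two sets $C_a(z_j)$. All the sets $C_a(z_j)$ contain $G(z_j)$. By Helly's theorem, $Q_j\ne\emptyset$.

Suppose that $\dist(Q_1,Q_2)=d+3\varepsilon$ with $\varepsilon>0$. Let $w_1,w_2$ be a closest pair, and let $\nu$ be the unit vector along $w_1-w_2$. The half-plane $P=\{w:\nu\cdot w\le\nu\cdot w_1-\varepsilon\}$ misses $Q_1$. It meets $G(z_1)$, because by the guard property $G(z_1)$ has a point within distance $d$ of $w_2$. By Helly's theorem, some three or fewer of the sets $B_1$, $P$, $C_a(z_1)$ have no common point. These must include both $B_1$ and $P$. Hence $\Lambda(z_1,a_1)$ misses $P$ for some $a_1$. Likewise, some $\Lambda(z_2,a_2)$ lies in $\{w:\nu\cdot w<\nu\cdot w_2+\varepsilon\}$. These two sets are at least $d+\varepsilon$ apart, a contradiction. So $\dist(Q_1,Q_2)\le d$.

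Now fix $b$. By Lemma~\ref{lem:tripod}, rescaled by $\alpha$, the disk $B(y_0,\alpha|b-x_0|)$ meets the intersection of any two of the sets $G(z)+\alpha|b-z|\bB$, $z\in Z$. All these sets contain $G(b)$. By Helly's theorem the disk meets $G^1(b)$, as required.
\end{proof}

For $G=\GII$, the index is a retreat point $p\in\cR$, and we obtain the lens
\[
\Lambda(z,p)=B\bigl(y_0,\alpha|z-x_0|\bigr)\cap B\bigl(p,\alpha|z-p|+r\bigr).
\]
It consists of the places that the Defender can reach while the Intruder runs to $z$, and from which it can still stop a retreat to $p$. Call two routes $(z_1,p_1),(z_2,p_2)\in\bR^2\times\cR$, possibly equal, a \emph{winning pair} if
\begin{equation}\label{eq:pair}
\dist\bigl(\Lambda(z_1,p_1),\Lambda(z_2,p_2)\bigr)>\alpha|z_1-z_2| .
\end{equation}

\begin{theorem}\label{thm:main}
Let $n=2$, $\alpha\ge1$, $r\ge0$, and let $\cT$ and $\cR$ be nonempty closed sets.
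\begin{enumerate}
\item[(a)] If there is a winning pair with $z_1,z_2\in\cT$, the Intruder can win with one look. It runs straight to a point $b$ of the triangle $x_0z_1z_2$, observes $y$, and follows a route $b\to z_j\to p_j$ for which
\[
|y-p_j|>\alpha\bigl(|b-z_j|+|z_j-p_j|\bigr)+r .
\]
\item[(b)] Otherwise the Defender can win. It follows $\GII^2$, formed with $Z=\cT$, until the Intruder first reaches $\cT$, and follows $\GII$ afterward.
\item[(c)] The Value of the game of degree is
\[
V(x_0,y_0)=\inf\Bigl\{\max_{j=1,2}\dist(z_j,\cT):\ (z_1,p_1),(z_2,p_2)\in\bR^2\times\cR\text{ satisfy \eqref{eq:pair}}\Bigr\}.
\]
The Defender has a strategy that guarantees $J\ge V$. For each $\varepsilon>0$, the Intruder has a plan with one look that guarantees $J\le V+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:tripod}, rescaled by $\alpha$, to the points $x_0,z_1,z_2$ and the sets $\{y_0\}$ and $B(p_j,\alpha|z_j-p_j|+r)$. By \eqref{eq:pair}, condition (i) fails. Hence there is $b$ in the triangle such that
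\begin{equation}\label{eq:b}
y_0\notin(E_1\cap E_2)+\alpha|b-x_0|\bB,\qquad E_j=B\bigl(p_j,\alpha(|b-z_j|+|z_j-p_j|)+r\bigr).
\end{equation}
Both disks $E_j$ contain $B(b,r)$. By Lemma~\ref{lem:moves}(b), the Intruder reaches $b$ safely and finds the Defender outside some $E_j$. Two more applications of that lemma take it safely to $z_j$ and then to $p_j$.

(b) Lemma~\ref{lem:helly} gives $y_0\in\GII^2(x_0)$. By Theorem~\ref{thm:two} and Lemma~\ref{lem:moves}(a), the Defender can follow $\GII^2$. This map equals $\GII$ on $\cT$, so Theorem~\ref{thm:II} applies from the first visit to $\cT$ onward.

(c) The plan in (a) can be carried out for any winning pair, which gives the Intruder's guarantee. For the Defender's guarantee we may assume $V>0$. Let $Z=\{z:\dist(z,\cT)<V\}$. There is no winning pair with both points in $Z$, so the Defender can follow the map $\GII^2$ formed with this $Z$. Guard maps are continuous, so $\GII^2=\GII$ on the closure of $Z$. The Defender switches to $\GII$ when the Intruder first enters that closure. No path can then visit $Z$ and retreat safely, and so $J\ge V$.
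\end{proof}

\begin{remark}
An empty lens corresponds to a route that wins without a look. Winning pairs with $z_1=z_2$ correspond to a straight approach followed by a choice of retreat point. Pairs with $z_1\ne z_2$ account for everything else that feedback can achieve. If $\cT$ and $\cR$ are unions of $M$ and $N$ points, segments, triangles, disks or half-planes, then the winner and the Value are determined by $O(M^2N^2)$ semialgebraic problems of bounded size. In particular, the winning regions and the barrier between them are then semialgebraic.
\end{remark}

\begin{remark}\label{rem:stop}
Suppose that the territory $\Omega=\bR^2\setminus\cR$ is convex and contains $x_0$, and that play stops at the first entry into $\cR$. Theorem~\ref{thm:main} then holds with $z_1$, $z_2$ and $Z$ restricted to $\overline\Omega$. The Defender's part is unchanged, because the Intruder stays in $\overline\Omega$. For the Intruder's part, \eqref{eq:b} is an open condition on $b$. We can therefore move $b$ slightly toward $x_0$, after which the path stays in $\Omega$ until it reaches $z_j$.
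\end{remark}

\subsection{Several Targets in Sequence}

Theorem~\ref{thm:two} turns a guard map into a guard map, so it can be applied repeatedly.

\begin{theorem}\label{thm:multi}
Let $n=2$, $\alpha\ge1$ and $r\ge0$. Suppose that the Intruder must visit the nonempty closed sets $\cT_1,\dots,\cT_k,\cR$ in this order without being captured. Then either the Defender can win, or the Intruder can win with $k$ looks, each of which decides between two continuations. The Defender's winning set is obtained from $\GII$ by applying $G\mapsto G^2$ with $Z=\cT_k,\dots,\cT_1$ in turn.
\end{theorem}

\begin{proof}
We show by induction on $k$ that the resulting guard map $G$ contains $\GII$, that the Defender can win when $y\in G(x)$, and that $G=\bigcap_aC_a$ with compact convex values $C_a(x)$. Here each $a$ is a plan with $k$ binary looks that wins whenever $y\notin C_a(x)$. For $k=0$ this is Theorem~\ref{thm:II}.

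Put a new target $Z$ in front. By Theorem~\ref{thm:two}, the Defender can win from $y\in G^2(x)$ as before. For $a=(b,z_1,a_1,z_2,a_2)$ with $z_1,z_2\in Z$, define
\[
E_j=C_{a_j}(z_j)+\alpha|b-z_j|\bB,\qquad C_a(x)=(E_1\cap E_2)+\alpha|x-b|\bB .
\]
The plan $a$ runs to $b$, looks, chooses $j$ with $y\notin E_j$, runs to $z_j$, and continues with $a_j$. Since $E_1\cap E_2\supset G^1(b)\supset B(b,r)$, Lemma~\ref{lem:moves}(b) shows that it wins whenever $y\notin C_a(x)$. The same inclusion gives $G^2\subset C_a$. Conversely, if $y\notin G^2(x)$, Lemmas~\ref{lem:helly} and~\ref{lem:tripod} give an $a$ with $y\notin C_a(x)$. Hence $G^2=\bigcap_aC_a$.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section $r=0$ and $\alpha>1$.

\subsection{Half-Planar Targets}

Let $\cT$ be a half-plane that misses $\cR\cup\{x_0\}$, and let $\sigma$ be the reflection in its boundary. If $|y_0-p|>\alpha|x_0-\sigma p|$ for some $p\in\cR$, the shortest route to $p$ through $\cT$ has an empty lens. Otherwise, the assignment $x_0\mapsto y_0$, $\sigma p\mapsto p$ extends to an $\alpha$-Lipschitz map $F$. For $z\in\cT$ we have $|z-\sigma p|\le|z-p|$, so $F(z)\in\Lambda(z,p)$, and there is no winning pair in $\cT$. Thus no look is needed.

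In particular, let $\cR$ be the lower half-plane, $x_0=(x_I,y_I)$ and $y_0=(x_D,y_D)$, with $y_I,y_D>0$. Optimizing over $p$ shows that the Intruder can reach a height $h>y_I$ and return exactly when
\[
h<\frac12\left(y_I+\sqrt{\frac{(x_I-x_D)^2}{\alpha^2-1}+\frac{y_D^2}{\alpha^2}}\right).
\]
This agrees with the Value found in \cite{lb}.

\subsection{A Look Before the Target Can Be Necessary}\label{sec:fork}

Let $\alpha=5/4$, $\cT=[-3,3]\times\{0\}$, $\cR=\{p_+,p_-\}$ with $p_\pm=(\pm6,0)$, $x_0=(0,8)$, and $y_0=(0,-Y)$.

If $Y>13$, the Intruder runs to $b=(0,4)$. The Defender is then below height $-8$, and hence farther than $10$ from one of the points $p_\pm$. The route $b\to(\pm3,0)\to p_\pm$ has length $8=10/\alpha$, so the Intruder wins.

If $Y=13$, the similarity $U(s,h)=(5s/4,\,-3-5h/4)$ has ratio $\alpha$ and sends $x_0$ to $y_0$. For $z=(s,0)\in\cT$,
\[
\alpha^2|z-p_\pm|^2-|U(z)-p_\pm|^2=\tfrac{15}{4}(3\mp s)\ge0 .
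\]
Thus $U(z)\in\Lambda(z,p_\pm)$, there is no winning pair in $\cT$, and the Defender wins.

Moreover, $U(z)$ is never the point of $\GII(z)$ nearest to $y_0$. It is an interior point if $|s|<3$. If $s=\pm3$, the inner normal there is parallel to $(\pm3,4)$, whereas $U(z)-y_0$ is parallel to $(\pm3,8)$. So $\dist(y_0,\GII(z))<\alpha|z-x_0|$ for all $z\in\cT$. By compactness this persists for $Y$ slightly above $13$. For such $Y$ the Intruder can win, but it loses if it begins with a straight run to any point of $\cT$, however well it plays Phase II.

\subsection{Three Dimensions}

\begin{theorem}\label{thm:space}
Let $n=3$, $\alpha>1$ and $r=0$. For every $k\ge1$ there are disjoint sets $\cT$ and $\cR$ of $k+1$ points each, and an initial state, such that the Intruder can win but no plan with fewer than $k$ looks wins.
\end{theorem}

\begin{proof}
Form the maps $G^m$ from $G=\GII$ and $Z=\cT$. If $y_0\notin G^{k+1}(x_0)$, the Intruder wins by repeated use of Lemma~\ref{lem:moves}(b).

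If $y_0\in G^{m+1}(x_0)$, every plan with $m$ looks is defeated by some Defender path. Indeed, if the initial fixed path meets $\cT$, the Defender goes to $\GII(z)$, where $z$ is the first meeting point, and Theorem~\ref{thm:II} applies. If it does not, then for $m=0$ the plan fails. For $m\ge1$ the Defender goes to $G^m(b)$, where $b$ is the place of the first look, and we use induction. It thus suffices to construct data with $G^k(x_0)\ne G^{k+1}(x_0)$. The construction is a chain of forks in different planes, patterned on the staircase laminates of convex integration \cite{faraco}.

\emph{Step 1: the lines.} Let $\varepsilon,\eta>0$ be small. Identify $(c,d)\in\bR^2\times\bR^2$ with the line $\{(\varepsilon(c-\tau d),\,1+\tau):\tau\in\bR\}$, directed toward decreasing \emph{level} $\tau$. Put $v_m=(1,m)$, $\tau_m=1+\eta m$, $\kappa=1/(4k^3)$, and $P_0=L_0=(0,0)$. For $m=1,\dots,k$, define the pencil
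\[
\Sigma_m=\{P_{m-1}+s(\tau_mv_m,v_m):0\le s\le1+\kappa\},
\]
and let $P_m$ and $L_m$ be its lines with $s=1$ and $s=1+\kappa$. All lines of $\Sigma_m$ pass through one point $b_m$, at level $\tau_m$. Their directions fill the cone spanned by the directions of $P_{m-1}$ and $L_m$.

\emph{Step 2: the regions.} Write $L_j=(c_j,d_j)$ for $0\le j\le k$. The $d_j$ are distinct and do not depend on $\varepsilon$ or $\eta$, and $c_j=d_j+O(\eta)$. Let $z_j$ be the point of $L_j$ at level $-\alpha\varepsilon^2|d_j|^2/2$. By the implicit function theorem, there is a point $o_j\in L_j$, at level $(1-\alpha)/(1+\alpha)+O(\varepsilon^2)$, with $2z_j\cdot o_j=(\alpha+1)|o_j|^2$. Direct expansion gives
\[
(z_i-z_j)\cdot o_j=\varepsilon^2\Bigl(-\frac{\alpha}{\alpha+1}|d_i-d_j|^2+O(\eta+\varepsilon^2)\Bigr)<0\qquad(i\ne j).
\]
Let $\cT=\{z_j\}$ and $\cR=\{\alpha o_j\}$. These sets are disjoint, since their heights are near $1$ and $2\alpha/(\alpha+1)$.

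Divide Defender positions by $\alpha$, so that $G(z)=\bigcap_jB(o_j,|z-\alpha o_j|)$. The data are regular, with $S(x)=B(x/\alpha,\delta)$ for a small $\delta>0$. A point $z$ lies in the $j$th ball defining $G(z)$ exactly when $2z\cdot o_j\le(\alpha+1)|o_j|^2$. So $z_j$ is on the boundary of the $j$th ball of $G(z_j)$ and interior to the others. The inner normals of $G(z_j)$ at $z_j$ therefore point along $L_j$.

By induction, $x\in G^m(x)$ for all $x$ and all $m\ge1$. Let $N_m(x)$ be the cone of inner normals of $G^m(x)$ at $x$, where we set $N_0(x)=\{0\}$ for $x\notin\cT$. In Lemma~\ref{lem:normal} with $y=x$, the inclusion $b\in G^m(b)$ gives $f\cdot(b-x)\ge|b-x|$, that is, $b=x+|b-x|f$. Hence
\begin{equation}\label{eq:prop}
N_{m+1}(x)\ \text{is generated by the unit vectors $f$ with $f\in N_m(x+sf)$ for some $s\ge0$.}
\end{equation}

\emph{Step 3: incidences.} Call the lines of $\Sigma_m$ \emph{active} at all levels $\tau\ge\tau_m$, and call $L_j$ active at $z_j$ and above. We claim that two distinct lines can be active at a common point only if they belong to one pencil $\Sigma_m$, in which case the point is $b_m$.

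Otherwise, take pencils $\Sigma_i$ and $\Sigma_j$ containing the two lines, with $j-i>0$ minimal. A meeting at level $\tau$ means that
\[
\sum_{m=i}^js_m(\tau_m-\tau)v_m=0,
\]
where $s_i\in[-\kappa,1]\setminus\{0\}$, $s_j\in(0,1+\kappa]$, and $s_m=1$ for $i<m<j$. If $j=i+1$, this is impossible because $v_i,v_j$ are independent and $\tau_i\ne\tau_j$. Let $j\ge i+2$. If $\tau\ge\tau_j$, applying $\det(v_i,\cdot)$ to the sum gives a negative number. If $\tau<\tau_j$, the second line is $L_j$, so $s_j=1+\kappa$. The meeting would then imply
\[
0=\det\Bigl(\sum_m s_mv_m,\sum_m s_m\tau_mv_m\Bigr)=\eta\sum_{m<m'}s_ms_{m'}(m'-m)^2\ge\eta(1-2\kappa k^3)>0 .
\]
This proves the claim.

\emph{Step 4: one pencil per iteration.} Let $\mathcal L_m=\{L_0,\dots,L_k\}\cup\Sigma_1\cup\dots\cup\Sigma_m$. We show, for $0\le m\le k$, that $N_{m+1}(x)$ is generated by the directions of the lines of $\mathcal L_m$ that pass through $x$ and are active there.

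For $m=0$ this follows from \eqref{eq:prop}. Assume it for $m-1$. By Step 3, two active lines of $\mathcal L_{m-1}$ meet only at $b_1,\dots,b_m$. At $b_i$ with $i<m$, their directions already form a convex cone. At $b_m$, the lines $P_{m-1}$ and $L_m$ generate exactly the directions of $\Sigma_m$. Now \eqref{eq:prop} gives the assertion for $m$.

Finally, choose $x_0\in P_k$ above level $\tau_k$. Then $N_k(x_0)=\{0\}$ and $N_{k+1}(x_0)\ne\{0\}$. So $x_0$ is an interior point of $G^k(x_0)$ and a boundary point of $G^{k+1}(x_0)$, and the two sets differ.
\end{proof}

\section{Conclusion}\label{sec:end}

We have solved the obstacle-free planar reconnaissance game for arbitrary closed regions, against one Defender that is at least as fast as the Intruder. Inequality \eqref{eq:pair} determines the winner and the Value, and the Intruder needs at most one observation per target. In three dimensions the number of observations has no such bound. Games with obstacles, with a slower Defender, or with several Defenders are not covered by these results.

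\begin{thebibliography}{99}
\bibitem{isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.
\bibitem{dorothy} M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' arXiv:2111.09205, 2021.
\bibitem{lb} Y. Lee and E. Bakolas, ``Two-player reconnaissance game with half-planar target and retreat regions,'' arXiv:2210.01364, 2022.
\bibitem{garcia} E. Garcia, D. W. Casbeer, and M. Pachter, ``The capture-the-flag differential game,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2018.
\bibitem{huang} H. Huang, J. Ding, W. Zhang, and C. J. Tomlin, ``Automation-assisted capture-the-flag: A differential game approach,'' \emph{IEEE Trans. Control Systems Technology}, vol. 23, 2015.
\bibitem{zhou} Z. Zhou, J. Ding, H. Huang, R. Takei, and C. Tomlin, ``Efficient algorithms for open-loop reach-avoid games,'' UCLA CAM Report 17-49, 2017.
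\bibitem{hirsch} D. Hirsch, W. Sharpless, and S. Herbert, ``Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability,'' arXiv:2608.27654, 2026.
\bibitem{chentsov} A. G. Chentsov, ``The program iteration method in a game problem of guidance,'' \emph{Trudy Inst. Mat. i Mekh. UrO RAN}, vol. 22, no. 2, pp. 304--321, 2016.
\bibitem{shv} P. Shvartsman, ``On the core of a low dimensional set-valued mapping,'' arXiv:2102.07609, 2021.
\bibitem{kirsz} M. D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fundamenta Mathematicae}, vol. 22, pp. 77--108, 1934.
\bibitem{moreau} J. J. Moreau, ``Evolution problem associated with a moving convex set in a Hilbert space,'' \emph{J. Differential Equations}, vol. 26, pp. 347--374, 1977.
\bibitem{faraco} D. Faraco, ``Milton's conjecture on the regularity of solutions to isotropic equations,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 20, 2003.
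\end{thebibliography}

\end{document}
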